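# Factorial Lower Bounds under SETH for Counting Markov Equivalence Classes with Interval and Chordal Skeletons

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma showed that the Markov equivalence classes (MECs) with a given chordal skeleton can be counted in $O(n(2^{O(d^2k^2)}+n^2))$ time, where the skeleton has $n$ nodes, maximum degree $d$ and treewidth $k$. We study how far this bound can be improved.

The problem is #P-complete already for interval graphs. Under the Strong Exponential Time Hypothesis (SETH), it cannot be solved on interval graphs in $k^{(1-\varepsilon)k}n^{O(1)}$ time for any $\varepsilon>0$. Under randomized SETH, it cannot be solved on chordal graphs in $d^{(1-\varepsilon)d}n^{O(1)}$ time, even when $d\le(1+\varepsilon)k$. We match both bounds, up to a factor $1+o(1)$ in the exponent, with an algorithm that runs in $k!\,2^{O(k)}n^{O(1)}$ time. It applies to every chordal graph, and to every other graph given with a tree decomposition of width $k$.

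## 1 Introduction

A Bayesian network uses a directed acyclic graph (DAG) to encode conditional independences among random variables. Different DAGs can encode the same independences, in which case they belong to the same Markov equivalence class. Verma and Pearl (1990) proved that this happens exactly when the DAGs share their skeleton, the underlying undirected graph, and their v-structures, the induced subgraphs $a\to b\leftarrow c$. The number of MECs with skeleton $G$ is therefore the number of models that remain possible once all adjacencies are known.

Sharma (2023) computes this number in polynomial time for trees and in $O(n(2^{O(d^2k^2)}+n^2))$ time for chordal graphs. One might hope for much more. Acyclic orientations of a chordal graph can be counted in polynomial time, and so can the DAGs in a single MEC (Wienöbst et al., 2021). Even if chordal skeletons are hard, interval skeletons could be easy, or the dependence on the degree could be single-exponential. We rule out both possibilities under standard hypotheses.

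**Related Work.** Radhakrishnan et al. (2017, 2018) counted the MECs of several special skeletons and proved that maximizing the number of v-structures is NP-hard. Sharma (2024) gave an $O(n(2^{O(d^4k^4)}+n^2))$ algorithm for general skeletons and left the complexity of the problem open. We know of no published lower bound for it. Among neighboring problems, Arenas et al. (2026) proved #P-completeness of counting perfect elimination orderings of split graphs. Liu and Meng (2026) did so for perfect matchings of unit interval graphs.

Lower bounds of the form $2^{\Omega(k\log k)}$ were developed by Lokshtanov et al. (2018). Kim and Gonçalves (2013) proved one for constraints on permutations, encoding values by positions between markers, as we do in Section 3.5. Those bounds leave the constant in the exponent undetermined.

We borrow several other ideas. Counting orders modulo many primes goes back to Brightwell and Winkler (1991). Cancellation by automorphisms of prime order is standard; see Faben and Jerrum (2015). Curticapean et al. (2018) connect the rank of a gluing matrix with SETH bounds for counting. Our signed count is in the spirit of the inclusion–exclusion of Steinsky (2003), and its ties correspond to the covered edges of Chickering (1995).

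**Our Contribution and Organization of the Paper.** We prove the following.

1. Counting MECs is #P-complete on interval graphs (Theorem 4.1). Under SETH, it has no $k^{(1-\varepsilon)k}n^{O(1)}$ algorithm on them (Theorem 4.2).
2. Under randomized SETH, it has no $d^{(1-\varepsilon)d}n^{O(1)}$ algorithm on chordal graphs with $d\le(1+\varepsilon)k$ (Theorem 4.3).
3. It can be solved in $k!\,2^{O(k)}n^{O(1)}$ time on chordal graphs, and on all graphs given with a tree decomposition of width $k$ (Theorem 4.4).
4. Unconditionally, tables that combine bilinearly across a clique of $m$ nodes need at least $m!$ entries, even for interval graphs (Corollary 3.13).

Thus, under these hypotheses, the exponent $O(d^2k^2)$ can be lowered to $(1+o(1))k\log k$ and no further. Logarithms are to base 2.

The difficulty with interval graphs is that a gadget cannot be attached to a chosen part of a clique, since it meets every interval present at its location. We show that, modulo a prime, such gadgets can still apply an arbitrary matrix to the rank of one node in a linear order. This lets us test many clauses against a single permutation while increasing the treewidth by only a constant.

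Section 2 fixes terminology. Section 3 gives the constructions and the algorithm, and Section 4 derives the time bounds. Proofs omitted from the main text are in the Supplementary Material.

## 2 Preliminary

**Graph Terminologies.** A *height function* $x:V_G\to\mathbb R$ orients an undirected graph $G$. An edge $uv$ becomes $u\to v$ if $x_u<x_v$, and it stays undirected if $x_u=x_v$. The resulting graphs are exactly the *chain graphs* with skeleton $G$. For adjacent nodes, the words *above* and *below* depend only on the chain graph. We call an undirected edge a *tie* and an undirected connected component a *block*. A chain graph $H$ with $n$ nodes and $b$ blocks has sign $\operatorname{sgn}(H)=(-1)^{n-b}$.

The *rank* of an element in a linear order is its position, counted from the bottom. We write $[P]$ for the indicator of a statement $P$.

Interval graphs are chordal, and gluing chordal graphs along a clique preserves chordality. The treewidth of a chordal graph is its clique number minus one, so $k\le d$.

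**Observation 2.1.** If $G$ is obtained by gluing $G_1$ and $G_2$ along a clique, then the chain graphs on $G$ correspond to the pairs of chain graphs on $G_1$ and $G_2$ that agree on the clique.

*Proof.* Compose one height function with an increasing bijection of $\mathbb R$ so that the two functions coincide on the clique. ∎

**Markov Equivalence Class (MEC).** We identify an MEC with its essential graph, in which an edge is directed exactly when all DAGs of the class direct it the same way. It has the same v-structures as these DAGs. The set of MECs with skeleton $G$ is $\mathrm{MEC}(G)$.

**Theorem 2.2 (Andersson et al., 1997).** An essential graph is a chain graph with chordal blocks and no induced $a\to b-c$. Essential graphs can be recognized in polynomial time.

**Complexity Hypotheses.** SETH states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $N$ variables has no $O(2^{(1-\delta)N})$ algorithm. Randomized SETH also excludes bounded-error randomized algorithms.

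**Theorem 2.3 (Impagliazzo et al., 2001).** Fix $q$ and $\eta>0$. In $2^{\eta N}N^{O(1)}$ time, a $q$-CNF formula on $N$ variables can be rewritten as an equivalent disjunction of at most $2^{\eta N}$ formulas in $q$-CNF, each with $O(N)$ clauses.

**Theorem 2.4 (Calabro et al., 2008).** Suppose there is a $\delta>0$ such that, for every $q$, satisfiability of $q$-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{(1-\delta)N})$. Then randomized SETH fails.

## 3 Counting MECs with an interval or a chordal graph skeleton

**Problem 1.** *Input:* an undirected graph $G$. *Output:* $|\mathrm{MEC}(G)|$.

### 3.1 A signed count

**Definition 3.1.** A *violation* in a chain graph is an induced path $a,b,c$ of its skeleton with $x_a\le x_b=x_c$. A *configuration* of $G$ is a chain graph with skeleton $G$ and no violation.

Every block of a configuration is a clique, because otherwise it would contain an induced path of two ties.

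**Lemma 3.2.** For every graph $G$,
$$|\mathrm{MEC}(G)|=\sum_{H\text{ a configuration of }G}\operatorname{sgn}(H).$$

For example, a path on three nodes has four configurations without ties and two with one tie. It has $4-2=2$ MECs.

### 3.2 Tests modulo a prime

Fix a prime $p\ge7$. All congruences are modulo $p$.

Let $H$ be a configuration and let $K$ be a clique. The nonempty intersections of the blocks of $H$ with $K$ are called *traces*, and they are linearly ordered. A trace is *partial* if its block is not contained in $K$. Put
$$g(H,K)=1+\text{the number of traces that lie above all partial traces}.$$
In particular, $g(H,K)=|K|+1$ if and only if no node of $K$ is tied to any other node.

**Definition 3.3.** To *attach the test $Z$ at $K$* is to add $p$ disjoint copies of the graph $Z$ and join all their nodes to $K$.

For $g\ge1$, join a single copy of $Z$ to a clique of $g-1$ nodes in a fixed linear order. Let $w_Z(g)$ be the sum of the signs of those configurations that extend this order and have no tie between $Z$ and the clique.

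**Lemma 3.4.** Let $G'$ be obtained from $G$ by attaching tests $Z_1,\dots,Z_r$ at cliques $K_1,\dots,K_r$ of $G$. For each configuration $H$ of $G$, the signs of its extensions to $G'$ sum to
$$\operatorname{sgn}(H)\prod_{j=1}^r w_{Z_j}(g(H,K_j))\pmod p .$$

*Proof.* The group $(\mathbb Z/p)^r$ acts on the extensions by cyclically permuting the copies of each test. The action preserves signs, so modulo $p$ only its fixed points contribute.

In a fixed point, no test node is tied to a node of $G$. Otherwise two nonadjacent copies of it would be tied to the same node, which is a violation. Two kinds of new violation remain possible:

- a violation inside one copy of $Z_j$;
- a path $a,b,c$, where $a$ is in a copy of $Z_j$, $b\in K_j$ is tied to $c\notin K_j$, and $a$ is below $b$.

The second kind is avoided exactly when every node of the test lies above all partial traces on $K_j$. This leaves $g(H,K_j)$ gaps between traces. By Observation 2.1, the tests are independent, and the signed count for one copy of $Z_j$ is $w_{Z_j}(g(H,K_j))$. Repeating that copy $p$ times leaves its sign unchanged, since $p$ is odd. ∎

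**Lemma 3.5.** For every $f:\{1,\dots,p-2\}\to\mathbb F_p$, one can construct in $p^{O(1)}$ time an interval graph $Z$ of clique number at most 3 such that $w_Z\equiv f$ on $\{1,\dots,p-2\}$.

We may therefore specify a test by its function $f$.

### 3.3 Programs on linear orders

**Definition 3.6.** A *program* starts with a nonempty set of live *input tokens* and executes a sequence of instructions. An instruction may insert a new token or delete a live one, and at least one token is always live. Some inserted tokens are *probes*, and all other tokens are *ordinary*. During the life of each probe there is exactly one *anchor* instruction and one *read* instruction. The read specifies a function $\varphi$ with values in $\mathbb F_p$. We require that:

- at most one probe is live at any time, and none is live at the end;
- every ordinary token is live at some moment when no probe is live.

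A *run* starts from a linear order of the input tokens and chooses, at every insertion, a position in the current order. It is *valid* if each probe lies below

- every token deleted between the probe's insertion and its anchor, and
- every token inserted between the probe's anchor and its deletion.

The weight of a valid run is the product, over all reads, of $\varphi(\text{current rank of the probe})$. The *matrix* of the program has as its $(\sigma,\tau)$ entry the total weight of the valid runs from order $\sigma$ to order $\tau$. The *width* is the maximum number of live tokens.

Concatenating programs multiplies their matrices from left to right. For a program $P$, write $P(\sigma)$ for the sum of row $\sigma$.

Let $P$ have width at most $p-3$. We turn it into a connected interval graph $W(P)$. Place the instructions along a time axis. Represent each token by its lifetime and each anchor by a single point. Then attach the following tests, each at the clique $K$ of currently live tokens.

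- At each moment before, between or after instructions when no probe is live, attach the test $f(g)=[g=|K|+1]$.
- At each read, attach a test with $f(|K|+1)=0$ and $f(g)=-\varphi(|K|+1-g)$ for $1\le g\le|K|$.

The copies of each test fit into their own short time window, so $W(P)$ is an interval graph. Its clique number is at most the width plus 3. Its leftmost point lies in exactly the input tokens.

**Lemma 3.7.** Let $S_1,\dots,S_r$ be cliques covering the nodes of a graph $G_0$. Let $P_j$ be a program with input $S_j$ and width at most $p-3$. Obtain $G$ by gluing each $W(P_j)$ to $G_0$ along $S_j$. Then
$$|\mathrm{MEC}(G)|\equiv\sum_{D}\prod_{j=1}^rP_j(D|_{S_j}),$$
where $D$ ranges over the acyclic orientations of $G_0$.

*Proof.* By Lemmas 3.2 and 3.4, we may delete the tests and weight each remaining configuration by its sign and the test values. Consider a configuration of nonzero weight.

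Tests of the first kind ensure that no ordinary token has a tie. This includes every node of $G_0$. A probe can then be tied only to its anchor, and an anchor only to its probe.

If a probe is untied, its read has $g=|K|+1$ and value zero. So every probe is tied to its anchor. At its read, the probe is the only partial trace, and its rank is $|K|+1-g$. The minus sign in the test cancels the sign of the tie, leaving $\varphi$ of that rank.

Every other neighbor of an anchor is a neighbor of its probe. Hence there is no violation exactly when each probe lies below all tokens that meet it but miss its anchor. This is the validity condition of Definition 3.6.

Finally, an anchor's height is determined by its probe, and a token is inserted next to exactly the clique of live tokens. By Observation 2.1, the configurations under consideration correspond to an orientation $D$ together with a valid run of each $P_j$ from $D|_{S_j}$. ∎

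We next find programs for two operations on orders of $t$ tokens. For a $t\times t$ matrix $A$ and a token $u$, let $A_u$ move $u$ from rank $r$ to rank $r'$ with weight $A(r,r')$, preserving the relative order of the other tokens. Thus $(AB)_u=A_uB_u$. For distinct tokens $h,v$, let $\Delta_{h,v}$ be the diagonal matrix with entries $[h\text{ is above }v]$.

Let $L$ be the $t\times t$ lower triangular matrix of ones, and let $U=L^{\mathsf T}$.

**Lemma 3.8.** Let $t\le p$. Then $L^p=U^p=I$ over $\mathbb F_p$. Every $t\times t$ matrix over $\mathbb F_p$ is a product of $p^{O(1)}$ factors, each equal to $L$, $U$ or a diagonal matrix. The product can be found in $p^{O(1)}$ time.

**Lemma 3.9.** Let $t\le p-4$. Each $A_u$ and each $\Delta_{h,v}$ is the matrix of a program of width at most $t+1$ that can be constructed in $p^{O(1)}$ time.

*Proof.* Let $J$ be the all-ones matrix and put $E=I+J$. Consider a *handover*: insert a new token, delete $u$, and let the new token take the name of $u$. With no condition, its matrix is $E_u$, because the new token can retain the rank of $u$ from either side of $u$. If $u$ must be above the new token, the matrix is $L_u$. If the new token must be above $u$, it is $U_u$.

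In the following programs, $\pi$ is a probe and a primed token takes the name of its unprimed version. Where no read is shown, a read with $\varphi=1$ follows the insertion of $\pi$.

| Program | Matrix |
|---|---|
| insert $u'$; delete $u$ | $E_u$ |
| insert $\pi$; delete $u$; insert $u'$; anchor; delete $\pi$ | $(LE)_u$ |
| insert $\pi$; anchor; delete $u$; insert $u'$; delete $\pi$ | $(EU)_u$ |
| insert $\pi$; delete $u$; read $\varphi$; anchor; insert $u'$; delete $\pi$ | $(L\operatorname{diag}(\varphi)U)_u$ |
| insert $\pi$; delete $v$; anchor; insert $h'$; delete $h$; insert $v'$; delete $\pi$ | $L_vE_h\Delta_{h,v}U_v$ |

Each entry follows by splitting the program into handovers. In the last program, $\pi$ stands for $v$ while $h$ is handed over. Since $h'$ is inserted after the anchor, it must be above $\pi$, which gives the factor $\Delta_{h,v}$.

From $J^2=tJ$ we obtain
$$E^{p-1}=I+t^{-1}\big((t+1)^{p-1}-1\big)J=I .$$
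So repeating the first program gives $E_u^{-1}$. The second and third programs then give $L_u$ and $U_u$, and their inverses are their $(p-1)$-st powers. The fourth program now gives every diagonal matrix on $u$, and Lemma 3.8 gives every $A_u$. Cancelling the outer factors in the fifth program gives $\Delta_{h,v}$. ∎

A *rank clause* on a set $S$ of $m$ tokens is a family of sets $R_v\subseteq\{1,\dots,m\}$, one for each $v\in S$. An order *falsifies* the clause if every $v$ has its rank in $R_v$. Otherwise it *satisfies* the clause. In particular, one rank clause can forbid any single order.

**Lemma 3.10.** Let $p\ge m+6$. For every rank clause on $m$ tokens, one can construct in $p^{O(1)}$ time a program of width at most $m+3$ whose matrix is diagonal, with entries $[\sigma\text{ satisfies the clause}]$.

*Proof.* Fix the input order $\sigma$, which no step below changes. Insert a token $\top$ and force it to the top with a diagonal matrix. Then insert a token $h$.

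The weights of the possible ranks of $h$ form a row vector in $\mathbb F_p^{m+2}$, with standard basis $e_1,\dots,e_{m+2}$. A diagonal matrix changes this vector from all ones to $e_{m+2}-e_1$.

For $v\in S$, put $f_v(r)=[r\in R_v]$, so that $f_v(m+1)=0$. Choose matrices $A$ and $B$ that fix $e_{m+2}$ and satisfy
$$e_1A=\sum_{i=1}^m\big(f_v(i)-f_v(i+1)\big)e_{i+1},\qquad e_iB=e_1\quad(1\le i\le m+1).$$
If $v$ has rank $r$ in $\sigma$, then $\Delta_{h,v}$ keeps exactly the coordinates $r+1,\dots,m+2$. The sum telescopes, so $A_h\Delta_{h,v}B_h$ fixes $e_{m+2}$ and maps $e_1$ to $f_v(r)e_1$.

Apply this operation for every $v\in S$, using Lemma 3.9. Then delete $h$ and $\top$. Deleting $h$ sums the coordinates, so the total weight is
$$1-\prod_{v\in S}f_v(\operatorname{rank}_\sigma(v)),$$
as required. ∎

Concatenating these programs and applying Lemma 3.7 gives our main tool.

**Lemma 3.11.** Let $S_1,\dots,S_r$ be nonempty cliques covering the nodes of $G_0$, where $S_j$ carries $M_j$ rank clauses. Let $p\ge\max_j|S_j|+6$ be prime. In $(M_j+1)p^{O(1)}$ time one can construct a connected interval graph $W_j$, depending only on $S_j$, its clauses and $p$, with the following properties.

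1. $W_j$ has clique number at most $|S_j|+6$, and its leftmost point lies in exactly the intervals of $S_j$.
2. If $G$ is obtained by gluing every $W_j$ to $G_0$ along $S_j$, then $|\mathrm{MEC}(G)|$ is congruent to the number of acyclic orientations of $G_0$ that satisfy all the rank clauses.

### 3.4 Interval skeletons

**Lemma 3.12.** Let $F$ be a CNF formula with $m\ell$ variables, and suppose $2\le\Lambda=2^\ell\le m$. The number of satisfying assignments of $F$ can be computed from the numbers of MECs of
$$m\binom{m+\Lambda-1}{m}$$
connected interval graphs of treewidth at most $m+5$. The computation takes $(|F|+m)^{O(1)}$ time per graph.

*Proof.* Assign $\ell$ variables to each of $m$ tokens. An assignment then gives each token a value in $\{0,\dots,\Lambda-1\}$. Enumerate the $\binom{m+\Lambda-1}{m}$ histograms $(n_0,\dots,n_{\Lambda-1})$ of these values.

For a fixed histogram, let the lowest $n_0$ ranks mean value 0, the next $n_1$ ranks mean value 1, and so on. Every order encodes an assignment with this histogram. Each such assignment is encoded by exactly $\prod_j n_j!$ orders.

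A clause of $F$ is false exactly when, for every token, the token's value makes none of the clause's literals true. So each clause of $F$ becomes one rank clause.

Apply Lemma 3.11 with $G_0$ a clique on the $m$ tokens and $r=1$. Then $G=W_1$ is an interval graph, and its number of MECs gives the number of satisfying orders modulo $p$. Do this for the first $m$ primes $p\ge m+6$. They are polynomially bounded in $m$, and their product exceeds $m!$. The Chinese remainder theorem therefore recovers the number of satisfying orders. Divide by $\prod_jn_j!$ and sum over the histograms. ∎

The same gadgets limit what can be achieved by shrinking dynamic programming tables.

**Corollary 3.13.** For every $m\ge1$, there are $m!$ interval graphs $W_\sigma$ of treewidth at most $m+5$, each containing a clique $S$ of $m$ nodes, with the following properties. Gluing copies of any two along $S$ gives an interval graph $W_\sigma\oplus W_\tau$, and the matrix $\big(|\mathrm{MEC}(W_\sigma\oplus W_\tau)|\big)_{\sigma,\tau}$ is nonsingular.

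Consequently, if a fixed bilinear form over $\mathbb Q$ recovers the count from one vector for each side, those vectors have at least $m!$ entries.

*Proof.* Fix a prime $p\ge m+6$. For each order $\sigma$ of $S$, use Lemma 3.11 with rank clauses that forbid all other orders. Reflecting one interval model shows that the glued graph is an interval graph. The matrix is congruent to the identity, so its determinant is nonzero. ∎

### 3.5 Chordal skeletons of small degree

The preceding graphs have degree much larger than their treewidth. To lower the degree, we attach gadgets only to cliques of constant size and use a prime of logarithmic size.

**Lemma 3.14.** Fix $q$. Let $F$ be a $q$-CNF formula on a sufficiently large number $N$ of variables. Suppose that $F$ has no empty clause, has at most one satisfying assignment, and contains each variable in at most $\log N$ clauses. In randomized polynomial time one can construct a prime $p$ and a connected chordal graph $G$ such that:

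1. $d\le(1+o(1))k$ and $d\log d\le(1+o(1))N$;
2. if $F$ is unsatisfiable, then $p$ divides $|\mathrm{MEC}(G)|$;
3. if $F$ is satisfiable, then with probability $1-o(1)$, $p$ does not divide $|\mathrm{MEC}(G)|$.

*Proof.* Put
$$\ell=\lfloor\log N-\sqrt{\log N}\rfloor,\qquad \Lambda=2^\ell,\qquad \Gamma=\lceil N/(\ell^2\Lambda)\rceil,\qquad m=\Gamma\ell\Lambda .$$
Then $N\le m\ell=(1+o(1))N$ and $m\log m=(1+o(1))N$. Also $\Lambda\ell^{O(1)}=o(m)$, because $\Gamma$ grows faster than every power of $\ell$. Choose a prime $6\ell\le p\le12\ell$.

Pad $F$ to $m\ell$ variables, fixing the new ones by unit clauses. Independently for each variable, negate all its occurrences with probability $1/2$. If $F$ has a satisfying assignment, that assignment is now uniformly distributed.

*Construction.* The *main clique* consists of $m$ data nodes and markers $z_0,\dots,z_{\Gamma\Lambda}$. Each data node holds $\ell$ variables. Divide the data nodes into groups $0,\dots,\Gamma-1$, each of size $\ell\Lambda$.

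The markers of group $\gamma$ are $z_{\gamma\Lambda},\dots,z_{(\gamma+1)\Lambda}$. For $0\le j<\Lambda$, *bucket $j$* of this group is the stretch between $z_{\gamma\Lambda+j}$ and $z_{\gamma\Lambda+j+1}$. A data node in that bucket has value $j$. Impose the following constraints.

- (C1) For each $i$, $z_i$ is below $z_{i+1}$.
- (C2) Each data node lies between the first and last markers of its group.

For each clause $C$, let $u_1,\dots,u_b$, with $b\le q$, be the data nodes holding its variables. Let $S_C$ consist of these nodes and all markers of their groups. Add new nodes $y_0,\dots,y_b$ and make them a clique together with $S_C$. Impose two further kinds of constraint.

- (C3) All of $y_0,\dots,y_b$ are below the marker of least index in $S_C$, and some $y_i$ is above $y_0$.
- (C4) For each $1\le i\le b$ and $0\le j<\Lambda$: if $u_i$ lies in bucket $j$ of its group, then $y_i$ is above $y_0$ exactly when giving $u_i$ the value $j$ makes a literal of $C$ true.

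Call the resulting chordal graph $G_0$. Each individual constraint concerns a clique of at most $\max(5,q+2)$ nodes. It is therefore a list of $O(1)$ rank clauses, one for each forbidden order. These cliques cover $G_0$. Let $G$ be the graph given by Lemma 3.11. It is connected and chordal, and each attached gadget has $\ell^{O(1)}$ nodes.

*The count.* An order of the main clique that satisfies (C1) and (C2) encodes an assignment. The number of orders encoding a given assignment is the product of the factorials of its bucket sizes.

Suppose that exactly $a$ of $u_1,\dots,u_b$ make $C$ true. By (C3), all the $y_i$ lie below all of $S_C$. By (C4), their sides of $y_0$ are determined. Hence there are $a!(b-a)!$ choices for their order if $a\ge1$, and none if $a=0$. This proves item 2.

If $F$ is satisfiable, the count is a product of factorials. It is nonzero modulo $p$ provided every bucket contains fewer than $p$ data nodes. The values of the data nodes are independent and uniform. So the probability that some bucket contains at least $p$ nodes is at most
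$$\Gamma\Lambda\binom{\ell\Lambda}{p}\Lambda^{-p}\le N(e\ell/p)^p\le N2^{-6\ell}=o(1).$$
This proves item 3.

*The degree.* A data node belongs to at most $\ell\log N$ sets $S_C$ and to at most $\Lambda+1$ constraints per such set, apart from its constraint (C2). A marker belongs to at most two groups, and hence to $\Lambda\ell^{O(1)}$ sets $S_C$. It occurs in $O(q)$ constraints per such set, and in $O(\ell\Lambda)$ constraints (C1) and (C2). A node $y_i$ has $O(q\Lambda)$ neighbors in $G_0$ and occurs in $O(q\Lambda)$ constraints.

It follows that each node of the main clique has $\Lambda\ell^{O(1)}=o(m)$ neighbors outside it, and that every other node has degree $o(m)$. The main clique has $m(1+1/\ell)+1$ nodes. Thus both $k$ and $d$ equal $(1+o(1))m$, which proves item 1. ∎

### 3.6 Algorithm for counting MECs

Lemma 3.2 also yields a matching algorithm. We use a nice tree decomposition with empty root and leaf bags (Cygan et al., 2015).

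Each tree node has a table indexed by a weak order of its bag and a labeling $\lambda$ of the bag by $\{0,1,2\}$. The label $\lambda(b)$ is 2 if some forgotten neighbor of $b$ is tied to $b$. Otherwise it is 1 if some forgotten neighbor is below $b$, and 0 if none is. Neighbors and violations always refer to $G$.

**Algorithm 1: Count-MEC.** Process the decomposition from the leaves upward.

1. *Leaf.* The only entry is 1.
2. *Introduce $u$.* Extend each entry by every position of $u$ in the weak order, with $\lambda(u)=0$. Discard an extension if the bag contains a violation. Also discard it if $u$ has a neighbor $b$ in the bag such that either $x_u\le x_b$ and $\lambda(b)=2$, or $x_u=x_b$ and $\lambda(b)\ge1$.
3. *Forget $u$.* Update the labels of the neighbors of $u$. Multiply the entry by $-1$ if $u$ has the same height as another node of the bag. Remove $u$ and add entries whose indices now coincide.
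4. *Join.* Take every pair of entries with the same weak order and with $\lambda_1(b)+\lambda_2(b)\le2$ for all $b$. Add their product to the entry with that weak order and labeling $\max(\lambda_1,\lambda_2)$.
5. Return the entry at the root.

**Lemma 3.15.** Algorithm 1 returns $|\mathrm{MEC}(G)|$.

## 4 Time Complexity

**Theorem 4.1.** Problem 1 is #P-complete under polynomial-time Turing reductions, even for connected interval graphs.

*Proof.* Membership in #P follows from Theorem 2.2. With $\ell=1$, Lemma 3.12 reduces #SAT to $m(m+1)$ instances in polynomial time. ∎

**Theorem 4.2.** Assume SETH and let $0<\varepsilon<1$. No algorithm solves Problem 1 on connected interval graphs in $k^{(1-\varepsilon)k}n^{O(1)}$ time.

*Proof.* Let $F$ have $N$ variables. Choose the least $m$ with $m\lfloor\log m\rfloor\ge N$, and put $\ell=\lfloor\log m\rfloor$. Then $m=O(N/\log N)$ and $m\log m=N+O(m)$. Pad $F$ to $m\ell$ variables, fixing the new ones by unit clauses.

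Lemma 3.12 produces at most $m4^m$ graphs. The supposed algorithm would therefore count the satisfying assignments of $F$ in time
$$4^m(m+5)^{(1-\varepsilon)(m+5)}(|F|+N)^{O(1)}=2^{(1-\varepsilon+o(1))N}|F|^{O(1)}.$$
This contradicts SETH. ∎

**Theorem 4.3.** Assume randomized SETH and let $0<\varepsilon<1$. No algorithm solves Problem 1 in $d^{(1-\varepsilon)d}n^{O(1)}$ time on connected chordal graphs with $d\le(1+\varepsilon)k$.

*Proof.* Fix $q$, and let $F$ be a $q$-CNF formula with at most one satisfying assignment. Apply Theorem 2.3 with $\eta=\varepsilon/2$.

In each resulting formula, only $O(N/\log N)$ variables occur in more than $\log N$ clauses. Branch on their values, substitute these values, and retain each such variable in one unit clause. Discard formulas containing an empty clause.

We obtain at most $2^{(\varepsilon/2+o(1))N}$ formulas that meet the conditions of Lemma 3.14, and $F$ is satisfiable exactly when one of them is. Apply that lemma and the supposed algorithm to each formula. Accept if some count is nonzero modulo its prime.

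This procedure never accepts an unsatisfiable $F$, and it accepts a satisfiable $F$ with probability $1-o(1)$. Its running time is $2^{(1-\varepsilon/2+o(1))N}$ for every fixed $q$. By Theorem 2.4, randomized SETH fails. ∎

**Theorem 4.4.** Given a graph and a tree decomposition of width $k$, Problem 1 can be solved in $k!\,2^{O(k)}n^{O(1)}$ time. For chordal graphs of treewidth $k$, no decomposition needs to be supplied.

*Proof.* A decomposition can be made nice in polynomial time without increasing its width. For a chordal graph, a clique tree gives an optimal one.

A bag has at most $(k+1)!\,2^k$ weak orders and $3^{k+1}$ labelings. A join considers at most $9^{k+1}$ pairs per weak order. All entries have polynomially many bits. Correctness is Lemma 3.15. ∎

Since $k!=k^{(1-o(1))k}$, and $k\le d$ for chordal graphs, Theorem 4.4 matches both lower bounds up to a factor $1+o(1)$ in the exponent. Our results do not cover proper interval graphs, or interval graphs whose degree is $O(k)$.

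## 5 Supplementary Material

### 5.1 Omitted proof of Section 3.1

*Proof of Lemma 3.2.* Let $H$ be a configuration. Ordering each block arbitrarily gives a DAG. This creates no new v-structure, because a v-structure using a former tie would come from a violation. All these DAGs therefore belong to one MEC, which we denote by $M(H)$. It suffices to show that, for each MEC $M$, the configurations with $M(H)=M$ have total sign 1.

Every tie of $H$ receives both directions among these DAGs. So each directed edge of $M(H)$ has the same direction in $H$. Thus $H$ arises from $M(H)$ by replacing every block $C$ with a configuration of $C$ that has no v-structure.

Conversely, make any such replacements in $M$. The result is a chain graph, because $M$ is one. A violation or a new v-structure would use an edge inside some block $C$ of $M$. It cannot lie entirely in $C$, so it would give an induced $a\to b-c$ in $M$. This contradicts Theorem 2.2. The result is therefore a configuration $H$ with $M(H)=M$.

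Signs multiply over the blocks of $M$, and these blocks are chordal. It remains to prove that the configurations without v-structures of a chordal graph $C$ have total sign 1. These are the chain graphs in which no induced path $a,b,c$ satisfies both $x_a\le x_b$ and $x_c\le x_b$.

We use induction, starting with the empty graph. Let $v$ be a simplicial node of $C$, with neighborhood $K$. Fix a configuration of $C-v$ without v-structures. Call a trace on $K$ *bad* if it contains a node $b$ with a neighbor $a\notin K\cup\{v\}$ such that $x_a\le x_b$.

Every induced three-node path containing $v$ has $v$ as an end. So a position for $v$ is allowed exactly when it is strictly above all bad traces. Suppose $j$ traces lie above all bad traces. There are $j+1$ allowed positions without a tie, which preserve the sign, and $j$ with a tie, which reverse it. Their net contribution is 1, completing the induction. ∎

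### 5.2 Omitted proof of Section 3.2

*Proof of Lemma 3.5.* Disjoint union multiplies the functions $w_Z$, and the empty graph gives the constant 1.

Given $c\in\mathbb F_p$, choose $1\le s\le p(p-1)$ with $s\equiv1\pmod{p-1}$ and $s\equiv c\pmod p$. Let $T_c(Z)$ be a star with $s$ leaves, together with $p$ copies of $Z$ joined to its center. If $Z$ is an interval graph, so is $T_c(Z)$.

We compute $w_{T_c(Z)}(g)$ by applying Lemma 3.4 to the clique formed by the center and the $g-1$ fixed nodes. There are two cases.

- The center is untied. It has $g$ positions, each leaf has $g+1$ positions, and the copies of $Z$ contribute $w_Z(g+1)$.
- The center lies in the $i$-th gap from the top and is tied to a leaf. There are $s$ choices of that leaf, each with sign $-1$. Every other leaf must be above the center and has $i$ positions. The copies of $Z$ contribute $w_Z(i)$.

For $1\le g\le p-1$, Fermat's little theorem gives
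$$
\begin{aligned}
w_{T_c(Z)}(g)&\equiv g(g+1)^s\,w_Z(g+1)-s\sum_{i=1}^g i^{s-1}w_Z(i)\\
&\equiv g(g+1)\,w_Z(g+1)-c\sum_{i=1}^g w_Z(i).
\end{aligned}\tag{1}
$$

With $Z$ empty and $c=j+1$, equation (1) gives $g(g-j)$. Taking $p-1$ disjoint copies gives $[g\ne j]$. Products of these functions realize every $\{0,1\}$-valued function on $\{1,\dots,p-1\}$, using graphs of clique number at most 2.

Now restrict to $1\le g\le p-2$. Substituting the indicator of $\{1\}$ for $w_Z$ in (1) gives the constant $-c$, so every constant is realizable. Next let $1\le j\le p-2$ and $c\ne0$. Substitute the indicator of $\{1,j+1\}$ and multiply the result by the constant $-1/c$. We obtain
$$
g\longmapsto
\begin{cases}
1,&g<j,\\
1-j(j+1)/c,&g=j,\\
2,&g>j.
\end{cases}
$$
As $c$ varies, the middle value takes every value other than 1.

To realize a function with no zeros, start from the constant 1 and correct the values at $j=1,2,\dots,p-2$ in turn. Each correction preserves earlier values and keeps later values nonzero. Finally, multiply by a $\{0,1\}$-valued function to introduce any required zeros.

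The operation $T_c$ is nested at most twice. The resulting graph therefore has clique number at most 3 and is constructed in $p^{O(1)}$ time. ∎

### 5.3 Omitted proof of Section 3.3

*Proof of Lemma 3.8.* Here the $e_i$ are standard column vectors. Put $\Sigma=\sum_{i<t}e_ie_{i+1}^{\mathsf T}$. Then $U^{-1}=I-\Sigma$, so $U^{-p}=I-\Sigma^p=I$. Transposing gives $L^p=I$. In particular, $U^{-1}=U^{p-1}$ is an allowed product.

For $j<t$, let $D$ be diagonal, with entries 1 in positions up to $j$ and 2 thereafter. Then
$$R:=D^{-1}U^{-1}DU=\big(U^{-1}-e_je_{j+1}^{\mathsf T}\big)U=I-e_j\sum_{a>j}e_a^{\mathsf T}.$$
We have $R^p=I$. For $i>j$, let $Q$ be diagonal, with entry 2 in position $i$ and 1 elsewhere. Then
$$Q^{-1}RQR^{p-1}=I-e_je_i^{\mathsf T}.$$
Powers of this matrix give $I+\mu e_je_i^{\mathsf T}$ for every $\mu\in\mathbb F_p$. The allowed factors are closed under transposition, so we also obtain these matrices for $i<j$.

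Finally, Gaussian elimination reduces any square matrix to a diagonal one by $O(t^2)$ additions of a multiple of one row or column to another. Reversing these operations gives the required product. ∎

### 5.4 Omitted proof of Section 3.6

*Proof of Lemma 3.15.* Let $G^+$ be obtained from $G$ by making every bag a clique.

The height functions inducing a given chain graph form a relatively open convex cone, whose dimension is the number of blocks. When an edge $uv$ is added, the hyperplane $x_u=x_v$ contains this cone, misses it, or cuts it. In the last case it produces two cones of the same dimension and one of dimension one less. In every case the total sign is preserved.

By Lemma 3.2, $|\mathrm{MEC}(G)|$ is therefore the sum of the signs of the chain graphs on $G^+$ whose restrictions to $G$ have no violation. By Observation 2.1, a chain graph on $G^+$ is a choice of weak orders on the bags that agree on the intersections of adjacent bags. These are the choices over which the algorithm sums.

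To check the signs, delete the nodes of $G^+$ in a bottom-up order of their forget operations. When $u$ is deleted, its remaining neighbors are the other nodes of the bag, and they form a clique. The number of blocks is unchanged if $u$ is tied to one of them, and otherwise it drops by one. So the factors in step 3 multiply to the sign of the chain graph.

It remains to check the violations. When $u$ is introduced, a new violation either lies in the bag or has $u$ as one end, its middle node in the bag, and its other end forgotten. That forgotten node is not adjacent to $u$. Step 2 therefore detects exactly these violations.

At a join, a new violation has its middle node $b$ in the bag and one end forgotten on each side. The two ends are nonadjacent, so such a violation exists exactly when $\lambda_1(b)+\lambda_2(b)\ge3$. Step 4 discards exactly these pairs. The root entry is the required signed sum. ∎
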